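# The Regret of Repeated Play with a Best-Response Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting solves a game with $n$ rows and $m$ columns while learning about the rows only through best responses. We determine the regret that can be achieved in repeated play with the same access. Let $N=\min(n,m)$. For $T\ge N$ rounds and any budget of between $T$ and $2^{N^{o(1)}}$ best-response calls, the optimal worst-case regret is $N^{1/2\pm o(1)}\sqrt T$. One call per round attains this, whereas a learner that can read the matrix has regret $O(\sqrt{T\log n})$. The lower bound holds for zero-one matrices and for an environment that fixes its plays in advance. If one-way functions secure against polynomial-size circuits exist, the oracle can be removed. There are then games with polynomial-time exact best responses in which every polynomial-time learner has regret at least $N^{1/2-\epsilon}\sqrt T$ over polynomial horizons $T\ge N$.

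## 1 INTRODUCTION

This paper asks how well one can learn to play a game when all that one knows how to do is respond to a given strategy of the opponent.

Freund and Schapire [10] showed that on-line prediction and boosting come from a single algorithm, the multiplicative-weights method LW of Littlestone and Warmuth [17], applied to a game and to its dual. They used this duality to turn an on-line algorithm into a boosting algorithm, and suggested that such translations should be possible in general.

The two applications need very different access to the game. The on-line learner keeps a weight for every row. The booster never sees a list of rows. It submits a distribution over columns and gets back one good row. This second kind of access is also what column generation and fictitious play rely on, and it is often the only kind available. So we would like to know whether the on-line guarantee can be obtained with the booster's resources.

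We show that it cannot. Two simple learners, one going back to Hannan [13], make one best-response call per round and have regret about $\sqrt{mT}$ and $\sqrt{nT}$. Our main theorem says that the better of these bounds is optimal up to a factor $N^{o(1)}$, for $T\ge N$, among all learners that make $2^{N^{o(1)}}$ calls and play the rows they receive. The hard games have at most $N^2$ entries, so the learner may make vastly more calls than there are entries in the matrix. As far as we know, no earlier lower bound separating oracle-based learners from LW applies in this range.

Section 2 gives the model, the upper bounds and the main theorem, and compares the theorem with earlier work. Section 3 proves it. Section 4 replaces the oracle by a public polynomial-time algorithm, assuming one-way functions. Section 5 shows that in games with more rows, Hannan's bound is optimal up to a constant factor.

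## 2 PLAYING WITH A BEST-RESPONSE ORACLE

### 2.1 THE MODEL

A game is a matrix $\mathbf M$ with $n$ rows, $m$ columns and entries in $[0,1]$, which are the losses of the row player. We identify a row with its vector of entries $h\in[0,1]^m$. Its loss against a vector $y\ge0$ of column weights is $y\cdot h$.

The learner is told $m$, the horizon $T$ and an upper bound on $n$. It reaches the matrix only through a *best-response oracle*. Given a mixed strategy of the column player, or equivalently any nonzero $y\ge0$, the oracle returns all the entries of the first row that minimizes $y\cdot h$.

The environment fixes mixed strategies $\mathbf Q_1,\dots,\mathbf Q_T$ in advance. On round $t$:

1. the learner calls the oracle as it pleases;
2. it chooses a mixture $\mathbf P_t$ of the rows it has received so far;
3. it observes $\mathbf Q_t$ and suffers the loss $\mathbf M(\mathbf P_t,\mathbf Q_t)$.

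The learner may be randomized and has unlimited computing time, but it makes at most $q$ calls in all. Its *regret* is

$$\mathbb E\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)-\min_h\sum_{t=1}^T\mathbf Q_t\cdot h .$$

### 2.2 WHAT THE ORACLE CAN DO

Solving the game is easy in this model. Running LW on the dual game, as in boosting, takes $O(\ln m/\epsilon^2)$ calls. It produces a mixture of rows whose loss against every column is at most the value of the game plus $\epsilon$ [10].

To profit from an opponent who is not adversarial, the learner needs small regret. Two bounds are known. The first is Hannan's method [13], in the form analyzed by Kalai and Vempala [16]; see also Daskalakis and Syrgkanis [8]. The second is a simple version of the Leaders algorithm of Hazan and Koren [15]. We include the short proofs.

**Proposition 1** *With one call per round, a learner can achieve regret at most $\sqrt{2mT}$. It can also achieve regret at most $n+\sqrt{(nT\ln n)/2}$.*

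**Proof:** Write $z_t=\mathbf Q_1+\dots+\mathbf Q_t$, and let $h(y)$ be the oracle's answer to $y$.

For the first bound, draw $\xi$ uniformly from $[0,\rho]^m$ and play $h(\xi+z_{t-1})$. Induction on $T$ shows that for every row $h$,

$$\xi\cdot h(\xi)+\sum_{t=1}^T\mathbf Q_t\cdot h(\xi+z_t)\le(\xi+z_T)\cdot h .$$

So playing $h(\xi+z_t)$ would give regret at most $m\rho/2$. The laws of $\xi+z_{t-1}$ and $\xi+z_t$ are within total variation distance $1/\rho$. The regret is therefore at most $m\rho/2+T/\rho$, and we take $\rho=\sqrt{2T/m}$.

For the second bound, run LW on the rows received so far, starting from any one row. Between rounds, ask for $h(z_t)$, and restart LW if this row is new. There are at most $n$ phases. Let $L_t=\min_h z_t\cdot h$. In a phase consisting of rounds $a+1,\dots,b$, a best row for $z_{b-1}$ is available, and it loses at most $L_b-L_a+1$ during the phase. With learning rate $\eta$, LW loses at most $(\ln n)/\eta+\eta(b-a)/8$ more than this row [7, Theorem 2.2]. Summing over phases and optimizing $\eta$ gives the claim. ∎

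### 2.3 THE MAIN THEOREM

**Theorem 2** *Let $q\ge2$ and $k=\lceil6\log_2q\rceil$, and suppose that $k^{49}\le N\le T\le q$. Put*

$$\Gamma=\exp\bigl(6\sqrt{\ln N\,\ln k}\,\bigr).$$

*For every learner that makes at most $q$ calls, each of the following holds for some zero-one game with at most $N$ rows and at most $N$ columns, and some sequence of $T$ columns.*

*(a) The regret is at least $\sqrt{NT}/(8\Gamma^{3/2})$.*

*(b) Some row suffers no loss at all, while the learner's expected loss is at least $N/(8\Gamma^2)$.*

We have not tried to optimize the constants.

**Corollary 3** *Let $N=\min(n,m)$ tend to infinity, with $N\le T\le q\le2^{N^{o(1)}}$. The least worst-case regret attainable with $q$ calls, over games with at most $n$ rows and $m$ columns, is*

$$N^{1/2\pm o(1)}\sqrt T .$$

**Proof:** Here $\ln k=o(\ln N)$, so $\Gamma=N^{o(1)}$. Combine Proposition 1 with Theorem 2(a). ∎

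Theorem 2 also shows that for every $\epsilon>0$ there is a $\delta>0$ such that $2^{N^\delta}$ calls cannot guarantee regret below $N^{1/2-\epsilon}\sqrt T$, for large $N$ and $N\le T\le 2^{N^\delta}$. Part (b) concerns guarantees of the form proved in Theorem 1 of [10], namely a multiple of the best row's loss plus $O(\ln n)$. Whatever multiple is allowed, the additive term must be $N^{1-o(1)}$ in the range of Corollary 3.

The closest earlier result is that of Hazan and Koren [15]. Their learner can also look up any row by its index. They show that time $\tilde\Theta(\sqrt N)$ is necessary and sufficient for small average regret in an $N\times N$ game. Block et al. [5] and Haghtalab et al. [12] prove related bounds for smoothed adversaries. Those lower bounds need the learner to have less time than there are columns. Attias, Hanneke and Ramaswami [2] allow any finite number of calls, but use an infinite domain. Wu [20] studies whether polynomially many calls to an empirical risk minimizer can recover the halving bound when the instances are known in advance.

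On the positive side, Dudík et al. [9] obtain small regret from an oracle under structural assumptions on the game. For binary prediction over $m$ instances, the dependence on $m$ can be reduced to $m^{1/4}$ [12, 19].

Theorem 2 concerns general games, and binary prediction is an exception to it. There the oracle accepts either label for each instance, which amounts to allowing negative weights. One can then list a class of $n$ hypotheses with $2mn$ calls, by extending consistent labelings one instance at a time, and run LW. Thus no lower bound for that setting can reach the range of Theorem 2.

## 3 A GAME OF LOCKS

The play will be divided into stages. In each stage the environment tosses a fair coin a number of times. One row agrees with the majority outcome in every stage. Our task is to keep this row hidden from the oracle's user, and to make all the rows that hide it useless in later stages.

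### 3.1 A SINGLE LOCK

A *lock* has a secret key $K\in\{0,1\}^k$ and $2k$ columns $(i,b)$, where $1\le i\le k$ and $b\in\{0,1\}$. It has two kinds of loss patterns.

- The *open* pattern loses 1 on $(i,b)$ exactly when $b\ne K(i)$.
- The $i$th *closed* pattern loses 1 on $(i,0)$ and $(i,1)$, and nothing elsewhere.

On the $k$ columns $(i,K(i))$, the open pattern is perfect and every closed pattern loses once. This gadget is essentially the one used by Angluin [1] to show that monotone DNF cannot be learned from membership queries alone.

Given weights $y(i,b)\ge0$, form a string whose $i$th bit is the $b$ with the larger weight $y(i,b)$, with ties going to 0. We say that $y$ *picks* the lock if this string differs from $K$ in at most one position. A fixed $y$ picks a lock with a uniformly random key with probability $(k+1)2^{-k}$.

**Lemma 4** *If $y$ does not pick the lock, then some closed pattern loses no more against $y$ than the open pattern.*

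**Proof:** Let $w(i)=y(i,0)+y(i,1)$, which is the loss of the $i$th closed pattern. There are two positions $i\ne i'$ at which the string formed from $y$ is wrong. At each of them the open pattern loses at least half of the weight. Its loss is therefore at least $(w(i)+w(i'))/2\ge\min_jw(j)$. ∎

### 3.2 A SCHEDULE FOR THE LOCKS

A row discovered early must carry a closed lock on every later stage, or the learner could go on using it. Giving each future stage its own lock would create exponentially many rows. Using one lock for the whole future, and replacing it after every stage, would force the environment to spread its play over too many locks. We balance these costs by a counting scheme like those of Bentley and Saxe [4].

Number the stages $0,\dots,S-1$, where $S\le B^J$ and $B\ge2$, and write stage numbers with $J$ digits in base $B$. There is one lock for each $s\in\{1,\dots,S-1\}$.

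Let $e(s)$ be the position of the lowest nonzero digit of $s$. Lock $s$ *covers* the stages $u\ge s$ that agree with $s$ in all digits above position $e(s)$.

For a stage $\ell$, let $F(\ell)$ be the set of locks $s$ such that, for some $0\le e<J$, $s$ is the least multiple of $B^e$ greater than $\ell$.

**Lemma 5**

*(i) $|F(\ell)|\le J$.*

*(ii) If $s\in F(\ell)$ and $\ell\le\ell'<s$, then $s\in F(\ell')$.*

*(iii) Every stage $u>\ell$ is covered by a lock in $F(\ell)$.*

*(iv) Every stage is covered by at most $J(B-1)$ locks.*

**Proof:** Parts (i) and (ii) are immediate from the definition.

For (iii), let $e$ be the highest position at which $u$ and $\ell$ differ, so that $u$ has the larger digit there. The least multiple $s$ of $B^e$ greater than $\ell$ is obtained by adding one to that digit of $\ell$ and clearing the lower digits. No carry occurs. Hence $e(s)=e$ and $s\le u$, and $s$ covers $u$.

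For (iv), a lock $s$ that covers $u$ is determined by $e(s)$ and by its nonzero digit in that position. ∎

### 3.3 THE GAME

The game depends on keys $K_1,\dots,K_{S-1}\in\{0,1\}^k$ and on bits $c_0,\dots,c_{S-1}$.

Each stage $u$ has two *coin columns* $(u,0)$ and $(u,1)$. It also has $2k$ *lock columns* $(u,s,i,b)$ for each lock $s$ that covers it.

A row is a triple $(\ell,\phi,a)$. Here $\ell$ is a stage, called the *level* of the row, $\phi$ maps $F(\ell)$ to $\{1,\dots,k\}$, and $a$ is a bit. The entries are given in Figure 1. The row has opened locks $1,\dots,\ell$, and $\phi$ chooses a closed pattern for each lock in $F(\ell)$.

| Column | Case | The loss is 1 exactly when |
|---|---|---|
| $(u,s,i,b)$ | $s\le\ell$ | $b\ne K_s(i)$ |
| $(u,s,i,b)$ | $s\in F(\ell)$ | $i=\phi(s)$ |
| $(u,b)$ | $u<\ell$ | $b\ne c_u$ |
| $(u,b)$ | $u=\ell$ | $b\ne a$ |

*Figure 1: The losses of row $(\ell,\phi,a)$. All other entries are 0.*

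Put $W=kJB$, and assume $k\ge2$. By Lemma 5, there are at most $2Sk^J$ rows and at most $2SW$ columns. The rows of level at most $\ell$ depend only on $K_1,\dots,K_\ell$ and $c_0,\dots,c_{\ell-1}$.

A query $y$ induces the weights $y_s(i,b)=\sum_uy(u,s,i,b)$ on lock $s$. We say that $y$ picks lock $s$ if $y_s$ does.

**Lemma 6** *If $y\ge0$ picks no lock in $F(\ell)$, then some best response to $y$ has level at most $\ell$.*

**Proof:** For each $s\in F(\ell)$, let $\phi(s)$ be the closed pattern with the least loss against $y_s$. Let $h=(\ell,\phi,c_\ell)$, and let $h'$ be any row of level $\ell'>\ell$. We show that $y\cdot h\le y\cdot h'$.

The two rows agree on the coin columns of stages $u\le\ell$ and on the columns of locks $s\le\ell$. Row $h$ loses nothing on later coin columns, or on later locks outside $F(\ell)$.

It remains to consider a lock $s\in F(\ell)$. If $s>\ell'$, then $h'$ uses a closed pattern on it by Lemma 5(ii), and $h$ uses the best closed pattern. If $s\le\ell'$, then $h'$ uses the open pattern, and Lemma 4 applies. ∎

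We order the rows by level, and within a level in a fixed order of $(\phi,a)$. The oracle then returns a best response of lowest level.

### 3.4 THE ENVIRONMENT

Choose the keys independently and uniformly at random. Divide the $T\ge S$ rounds into $S$ consecutive stages, of lengths $\tau_u\ge\lfloor T/S\rfloor\ge T/(2S)$.

Stage $u$ has one *slot* for each of its two coin columns. It also has a slot $(s,i)$ for each lock $s$ that covers it and each $i\le k$, and this slot stands for the column $(u,s,i,K_s(i))$. On every round of stage $u$, the environment draws a slot uniformly and independently, and plays the corresponding column. Let $p_u$ be the probability of each slot. Then

$$1/W\le p_u\le1/2 .$$

Finally, let $c_u$ be the bit $b$ whose coin column $(u,b)$ is drawn more often, with ties going to 0. This use of majorities follows Ben-David, Pál and Shalev-Shwartz [3]. The bits $c_u$ depend only on the slots, and the columns played through stage $u$ involve only the keys $K_1,\dots,K_u$.

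**Lemma 7**

*(i) Every row loses on at least one slot of every stage.*

*(ii) The expected total loss of a row $h^*=(S-1,\phi,c_{S-1})$ is at most*

$$\sum_up_u\tau_u-\frac{\sqrt{ST}}{2\sqrt2\,W}.$$

*If every stage has length one, then $h^*$ loses nothing.*

**Proof:** A row of level at least $u$ loses on one of the coin columns of stage $u$. For a row $(\ell,\phi,a)$ with $\ell<u$, some $s\in F(\ell)$ covers $u$, and the row loses on the slot $(s,\phi(s))$. This proves (i).

Row $h^*$ has opened every lock. In stage $u$ it therefore loses $\min(X_0,X_1)$, where $X_b$ counts the draws of $(u,b)$. This is zero if $\tau_u=1$.

In general, let $Y=X_0-X_1$ and $x=2p_u\tau_u$. Then $\mathbb EY^2=x$ and $\mathbb EY^4\le x+3x^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$. Hence

$$\mathbb E\min(X_0,X_1)\le\frac x2-\frac{x}{2\sqrt{1+3x}} .\tag{1}$$

Since $1+3x\le4\tau_u$, the right side is at most $p_u\tau_u-p_u\sqrt{\tau_u}/2$. Summing over the stages proves (ii). ∎

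### 3.5 PROOF OF THEOREM 2

Set

$$J=\Bigl\lceil\sqrt{\ln N/\ln k}\,\Bigr\rceil,\qquad B=k^J,\qquad W=kJB,\qquad S=\lfloor N/(2W)\rfloor .$$

We have $\ln W\le3J\ln k\le6\sqrt{\ln N\ln k}$, so $W\le\Gamma$. The assumption $N\ge k^{49}$ gives $\Gamma\le N^{6/7}\le N/2$. Thus $S\ge1$ and $S\ge N/(4W)$. Also $S\le N\le B^J$, and the game has at most $N$ rows and at most $N$ columns.

Fix a stage $\ell$. We use the truncation argument familiar from oracle lower bounds in optimization [18]. The *truncated run* is the run of the learner on the game consisting only of the rows of level at most $\ell$. It uses the same random bits and the same columns as the real run, and stops at the end of stage $\ell$.

The truncated run is independent of the keys $K_s$ with $s>\ell$. So the probability that one of its queries picks a lock in $F(\ell)$ is at most

$$qJ(k+1)2^{-k}\le q^{-4},$$

where we used $J(k+1)\le W\le q$. If no query does so, then Lemma 6 and induction on the calls show that the real oracle gives the same answers. The two runs then coincide through stage $\ell$.

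Now consider a round $t$ of stage $\ell$. The truncated game does not involve $c_\ell$. Hence, in the truncated run, the slot drawn on round $t$ is independent of the keys and of the mixture played on that round. By Lemma 7(i), the expected loss of that mixture is at least $p_\ell$. Therefore, in the real run,

$$\mathbb E[\text{loss on round }t]\ge p_\ell-q^{-4}.\tag{2}$$

Sum Eq. (2) over all rounds and compare with Lemma 7(ii). The regret, averaged over the random game and sequence, is at least

$$\frac{\sqrt{ST}}{2\sqrt2\,W}-q^{-3}\ \ge\ \frac{\sqrt{ST}}{4W}\ \ge\ \frac{\sqrt{NT}}{8\Gamma^{3/2}} .$$

The first inequality uses $W\le q$ and $q\ge4$. Some fixed game and sequence achieve this average, which proves (a).

For (b), give every stage one round, and then repeat the last column until round $T$. Row $h^*$ loses nothing. By Eq. (2), the learner's expected loss on the first $S$ rounds is at least

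$$S(1/W-q^{-4})\ge S/(2W)\ge N/(8\Gamma^2).\qquad∎$$

The tie-breaking rule is not essential. Add a sufficiently small multiple of $\ell$ to every entry of each row of level $\ell$, and rescale. The comparison in Lemma 6 becomes strict. So for games with real entries, part (a) holds up to a constant factor even if the oracle returns *all* best responses.

## 4 REMOVING THE ORACLE

A learner that is given the program for computing best responses might hope to do better than one that can only call it. We now show that, under a standard assumption, it cannot.

In this section the learner receives a description of the game, and plays a row by giving its name. A string that names no row is charged loss 1. An *efficient* learner is one computed by randomized circuits of polynomial size.

**Theorem 8** *Assume that there is a one-way function secure against polynomial-size circuits. Fix $\epsilon>0$ and $D\ge1$. For infinitely many $N$, there is a set $\mathcal G_N$ of descriptions, of length polynomial in $N$, of zero-one games with at most $N$ rows and $N$ columns, such that the following hold.*

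*(a) One polynomial-time algorithm, given a description in $\mathcal G_N$, recognizes the names of rows and computes their entries.*

*(b) Another, given the description and any rational mixed strategy over the columns, finds the name of an exact best response.*

*(c) For every efficient learner, all sufficiently large such $N$, and all $N\le T\le N^D$, some game in $\mathcal G_N$ and some sequence of columns force regret at least $N^{1/2-\epsilon}\sqrt T$.*

The idea is to publish enough information to recognize each key, and to let each key decrypt its predecessor. Blum [6] used a chain that can be followed in only one direction to separate PAC learning from mistake-bound learning over an exponentially large domain. Here Lemma 6 lets us compute exact best responses without knowing the hidden rows.

### 4.1 SEALING THE KEYS

Let $f$ be the one-way function, on inputs of length $\kappa$. We use three standard results. Indistinguishability is always with respect to polynomial-size circuits.

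- *Leftover hash lemma* [14]. If $x$ is uniform on a set of $Z$ strings and $A$ is a random binary matrix with $r$ rows, then $(A,Ax)$ is within total variation distance $\frac12\sqrt{2^r/Z}$ of uniform.
- *Goldreich–Levin theorem* [11]. Suppose that $x$ can be computed from a correlated string $\sigma$ only with negligible probability. Then for uniform $w$, the bit $\langle x,w\rangle \bmod 2$ is indistinguishable from a uniform bit, given $(\sigma,w)$.
- *Pseudorandom generators* [14]. There is a polynomial-time $G$ from $\kappa$ bits to $\kappa^2+1$ bits whose output on a uniform seed is indistinguishable from uniform.

Since $f$ need not be injective, we add a hash, as in [14]. Fix a constant $C$. For uniform $x\in\{0,1\}^\kappa$, let $r=\lceil\log_2|f^{-1}(f(x))|\rceil$. Let $A$ be a random binary matrix with $r+\lceil C\log_2\kappa\rceil$ rows. The *seal* of $x$ is $(f(x),A,Ax)$. A string $x'$ *matches* the seal if $f(x')=f(x)$ and $Ax'=Ax$. Matching can be tested efficiently. We never need to generate seals efficiently.

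**Lemma 9** *With probability at least $1-\kappa^{-C}$, only $x$ matches its seal. A polynomial-size circuit that is given the seal finds a preimage of $f(x)$ with negligible probability.*

**Proof:** There are fewer than $2^r$ other preimages, and each matches with probability at most $2^{-r}\kappa^{-C}$. This gives the first claim.

Suppose that a circuit finds a preimage with probability $\delta\ge1/\mathrm{poly}(\kappa)$ for infinitely many $\kappa$. Let

$$r'=\max\{0,\ r-1-\lceil2\log_2(1/\delta)\rceil\}.$$

Only $O(\log\kappa)$ bits of $Ax$ follow the first $r'$. We can try all their values and check the answers under $f$. So we succeed with probability at least $\delta$ from $f(x)$, $A$ and the first $r'$ bits alone.

Given $f(x)$, the string $x$ is uniform on more than $2^{r-1}$ values. By the leftover hash lemma, replacing these $r'$ bits by random bits lowers the success probability by at most $\delta/2$. Trying every $r\le\kappa$ now inverts $f$ with probability at least $\delta/2$, a contradiction. ∎

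### 4.2 THE DESCRIPTION AND THE ALGORITHMS

We use the game of Section 3.3, with a constant $J$ and

$$k=\kappa^2,\qquad B=k^J,\qquad S=B^J,\qquad W=kJB,\qquad N=2SW.$$

Since $W=Jk^{J+1}$ and $N\ge k^{J^2}$, we can choose $J$ so that $8W^{3/2}\le N^\epsilon$ for all large $\kappa$. We may assume $\epsilon<1/2$. We then choose $C$ so that $N^DS\kappa^{1-C}\to0$.

Split each key $K_s$ into $\kappa$ strings $x_1,\dots,x_\kappa$ of length $\kappa$. For lock $s$, the description contains their seals, uniform strings $w_1,\dots,w_\kappa$, and the ciphertext

$$G\bigl(\langle x_1,w_1\rangle,\dots,\langle x_\kappa,w_\kappa\rangle\bigr)\oplus(K_{s-1},c_{s-1}).$$

Inner products are modulo 2, and $K_0$ is the zero string. Let $\mathcal G_N$ consist of the descriptions in which every seal has exactly one match. The name of row $(\ell,\phi,a)$ is $(\ell,K_\ell,\phi,a)$.

Given a purported name, we test its key against the seals of lock $\ell$, or against zero if $\ell=0$. We then decrypt downward to obtain $K_1,\dots,K_\ell$ and $c_0,\dots,c_{\ell-1}$. These determine the row, which proves part (a).

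Given a query $y$, we form for each lock the string of Section 3.1. We test it and its $k$ neighbors against the seals. This finds exactly the locks that $y$ picks, together with their keys. Let $\ell$ be the largest such lock, or 0 if there is none. By Lemma 6, some best response has level at most $\ell$. We decrypt downward from $K_\ell$, list the rows of level at most $\ell$, and return the best one. This proves part (b).

### 4.3 ANALYSIS

Draw the keys and slots as in Section 3.4, and form the description. For now we do not require it to lie in $\mathcal G_N$.

Fix a round $t$ in stage $\ell$. Define $Z_t$ from the learner's output on that round as follows.

- If the output is the name of a row of level at most $\ell$, then $Z_t$ is that row's loss.
- If it has a level $s>\ell$ and a key that matches the seals of lock $s$, then $Z_t=0$.
- Otherwise $Z_t=1$.

For descriptions in $\mathcal G_N$, the learner's loss is at least $Z_t$. Moreover, a randomized polynomial-size circuit computes $Z_t$ from the description, the first $t$ columns, the keys $K_1,\dots,K_\ell$ and the bits $c_0,\dots,c_{\ell-1}$.

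Replace the ciphertexts of locks $S-1,S-2,\dots,\ell+1$ by uniform strings, one at a time and in that order. When we reach lock $s$, the ciphertext of lock $s+1$, if there is one, is already uniform. So $K_s$, its seals and its strings $w_i$ are independent of all other inputs of the circuit, apart from the ciphertext of lock $s$. They are also independent of the plaintext $(K_{s-1},c_{s-1})$. We may therefore fix those other inputs and the plaintext.

By Lemma 9 and the Goldreich–Levin theorem, applied to each $x_i$ in turn, the seed of $G$ is indistinguishable from uniform given the seals and the $w_i$. Hence so is the ciphertext. There are polynomially many replacements, so together they change $\mathbb EZ_t$ negligibly.

After the replacements, the learner outputs a matching key for a lock $s>\ell$ with negligible probability, by Lemma 9. The description also no longer involves $c_\ell$. So the slot drawn on round $t$ is independent of the learner's output and of the rows of level at most $\ell$. By Lemma 7(i), the expectation of $Z_t$ is now at least $p_\ell$ minus a negligible amount.

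The same bound therefore holds before the replacements. The negligible amount is uniform in $t$ and $T$, since a circuit family may use the worst choice for each $\kappa$. By Lemma 7(ii),

$$\mathbb E\Bigl[\sum_tZ_t-\text{total loss of }h^*\Bigr]\ \ge\ \frac{\sqrt{ST}}{2\sqrt2\,W}-o(1)\ =\ \frac{\sqrt{NT}}{4W^{3/2}}-o(1).$$

Descriptions outside $\mathcal G_N$ have probability at most $S\kappa^{1-C}$. They contribute at most $TS\kappa^{1-C}=o(1)$ to this expectation. So some description in $\mathcal G_N$ and some sequence give regret at least $2N^{1/2-\epsilon}\sqrt T-o(1)$. This proves part (c). ∎

## 5 GAMES WITH MORE ROWS

Theorem 2 leaves a factor $N^{o(1)}$. The factor can be removed if we allow more rows, though still so few that LW would do much better than Hannan's method.

**Theorem 10** *Let $J\ge1$ and $q\ge2$ be integers, and suppose that $1300J\ln q\le m\le T\le q$. For every learner that makes at most $q$ calls, there is a game with entries in $[0,1]$, at most $m$ columns and*

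$$\ln n=O\bigl(J^2m^{1/J}\ln m\,\ln q\bigr),$$

*and a sequence of columns, on which the regret is at least $\sqrt{mT}/(100J)$.*

**Proof:** See the appendix. ∎

Suppose that $q$ is polynomial in $m$. Taking $J$ constant shows that Hannan's bound is optimal up to a constant factor among games with $\ln n\le m^\epsilon$, for every fixed $\epsilon>0$. Taking $J=\lceil\log_2m\rceil$ shows that it is optimal up to a factor $O(\log m)$ already when $\ln n=O(\log^4m)$.

## 6 SUMMARY

A best-response oracle lets a player approach the value of a game with a number of calls logarithmic in $m$. The same oracle is of far less use for competing with the best row in hindsight. For $T\ge N$, and with up to $2^{N^{o(1)}}$ calls, the $\ln n$ in the regret bound of LW must be replaced by nearly $\min(n,m)$. Given one-way functions, this remains so for efficient learners that hold the best-response program itself. Thus the duality that turns on-line algorithms into boosting algorithms cannot in general be reversed while keeping the booster's access to the game.

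We do not know the exact size of the factor $N^{o(1)}$ in Corollary 3.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

[2] I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

[3] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

[5] A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

[6] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23, 1994.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

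[8] C. Daskalakis and V. Syrgkanis. Learning in auctions: Regret is hard, envy is easy. *FOCS*, 2016.

[9] M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis and J. W. Vaughan. Oracle-efficient online learning and auction design. *Journal of the ACM*, 67, 2020.

[10] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. *COLT*, 1996.

[11] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[12] N. Haghtalab, Y. Han, A. Shetty and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

[13] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, 1957.

[14] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

[15] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

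[16] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[17] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] V. Syrgkanis, A. Krishnamurthy and R. E. Schapire. Efficient algorithms for adversarial contextual learning. *ICML*, 2016.

[20] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## A PROOF OF THEOREM 10

In this construction the same columns serve both as locks and as coins. Put

$$L=\lceil80J\ln q\rceil,\qquad k=8L,\qquad S=\Bigl\lfloor\frac m{2k}\Bigr\rfloor,\qquad B=\lceil m^{1/J}\rceil,\qquad\alpha=\frac1{4J}.$$

Then $1\le S\le B^J$ and $kS\ge m/4$. Each stage $u\in\{0,\dots,S-1\}$ has $k$ *pairs* $(u,i)$, and each pair has two columns $(u,i,0)$ and $(u,i,1)$.

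**Blocks.** For each $e=0,\dots,J-1$, divide the stages into consecutive *blocks* of $B^e$ stages, the last possibly shorter. Blocks with different $e$ are regarded as distinct, and they form a forest under inclusion. Each block *marks* each of its pairs independently with probability $2\alpha$. A pair is *clean* if none of its $J$ blocks marks it, which has probability at least $1/2$.

At level $\ell$, a block is *open* if its first stage is at most $\ell$. It is *guarded* if it is not open, but its parent is open or it has no parent. There are at most $JB$ guarded blocks, and they partition the stages after $\ell$. As $\ell$ increases, a guarded block stays guarded until it opens.

**Rows.** The game depends on the marks and on one bit $c_{u,i}$ for each pair. A row of level $\ell$ chooses bits $a_1,\dots,a_k$, and a set of at most $L$ *exempt* pairs in each guarded block. Its loss on $(u,i,b)$ is 1 if an open block marks the pair. Otherwise its loss is

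$$\begin{cases}\alpha\,[b\ne c_{u,i}]&\text{if }u<\ell,\\ \alpha\,[b\ne a_i]&\text{if }u=\ell,\\ \alpha\,[(u,i)\text{ is not exempt}]&\text{if }u>\ell,\end{cases}$$

where brackets denote indicators. There are at most $S2^k(m+1)^{LJB}$ rows, which gives the stated bound on $\ln n$. We order them by level as before.

**Later rows are hidden.** Fix a level $\ell$, the marks of its open blocks, and a query $y$. Consider a guarded block $V$. Let $U$ be the set of its pairs that no open block marks. Every row of level at least $\ell$ loses 1 on the other pairs of $V$, so only $U$ matters.

Let $y_\pi$ be the total weight on the two columns of pair $\pi$. The best choice for a row in which $V$ is guarded is to exempt the $L$ heaviest pairs of $U$. If at most $L$ pairs of $U$ have positive weight, this choice loses nothing on $U$. Otherwise, let $w>0$ be the $L$th largest weight, and put

$$z_\pi=\min(y_\pi/w,1),\qquad Z=\sum_{\pi\in U}z_\pi\ge L .$$

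The best choice then loses at most $\alpha wZ$ on $U$.

A row in which $V$ is open loses on $U$ at least $w\sum z_\pi$, where the sum is over the pairs of $U$ that $V$ marks. This sum has independent terms in $[0,1]$ and mean $2\alpha Z$. By the Chernoff bound, it is below $\alpha Z$ with probability at most $e^{-\alpha Z/4}\le q^{-5}$.

Suppose that this happens for no guarded block. Take the row of level $\ell$ with $a_i=c_{\ell,i}$ and with the best exemptions in every guarded block. It agrees with every later row on the stages up to $\ell$, and it does at least as well on every guarded block. Thus some best response has level at most $\ell$, except with probability $JBq^{-5}\le q^{-3}$.

**The environment.** Choose stage lengths $\tau_u\ge\lfloor T/S\rfloor$, so that $\tau_u\ge2k$ and $\tau_u\ge T/(2S)$. In stage $u$, the environment draws columns independently and uniformly from the clean pairs of that stage. If there are none, it plays a fixed column. Let $c_{u,i}$ be the bit drawn more often in pair $(u,i)$ during stage $u$, with ties going to 0.

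Call stage $u$ *good* if it has $k_u\ge k/4=2L$ clean pairs. By the Chernoff bound, this fails with probability at most $e^{-k/16}\le q^{-5}$. In a good stage, every row has average loss at least $\alpha/2$ on the environment's columns. For a row of earlier level, this holds because at most half of the clean pairs are exempt.

The truncated run through stage $u$ does not depend on the marks of blocks that are not yet open, and its game does not involve the bits $c_{u,i}$. As in Section 3.5, it agrees with the real run except with probability $q\cdot q^{-3}$. So the learner's expected loss on each round of stage $u$ is at least

$$\tfrac\alpha2\Pr[u\text{ is good}]-q^{-2}.$$

Now take the row of level $S-1$ that uses all the majority bits. In a good stage, apply Eq. (1) to each clean pair, with $x=\tau_u/k_u\ge1$. The row's expected loss in that stage is at most

$$\frac{\alpha\tau_u}2-\frac\alpha4\sqrt{k_u\tau_u}\ \le\ \frac{\alpha\tau_u}2-\frac\alpha4\sqrt{\frac{kT}{8S}} .$$

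In any other stage its loss is at most $\tau_u$. Summing over the stages, the average regret is at least

$$\frac\alpha4\sqrt{\frac{kST}8}-T(q^{-2}+2q^{-5})\ \ge\ \frac{\sqrt{mT}}{91J}-\frac2q\ \ge\ \frac{\sqrt{mT}}{100J}.$$

Some fixed game and sequence achieve this average. ∎
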